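\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}

\title{A maximum principle for time-optimal control\\ of systems with backlash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-optimal control of a control-affine second order system with one unilateral constraint and completely inelastic shocks. The control set is compact and convex, and the initial point and the convex target lie off the wall. De Pinho, Ferreira and Smirnov stated necessary conditions for one optimal solution of this problem, under an assumption on the multipliers of penalized problems. We show that their conclusion fails for the double integrator, and we prove a maximum principle that replaces it. It holds for every optimal process, whether one minimizes over limits of penalized solutions or over all measure solutions. No assumption is made on the penalized problems or on the set of contact times. The costate of the normal velocity may jump and satisfies complementarity conditions. The adjoint system also contains measures supported on contact times at which the largest or the smallest available normal force vanishes, and an example shows that it is false without them. The conditions can degenerate at such times; we give pointwise hypotheses that exclude this.
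\end{abstract}

\section{Introduction}

Backlash, the free play between two parts of a mechanism, can be modelled by a wall with completely inelastic shocks. We consider such systems in the canonical form of \cite{PFS}:
\begin{equation}\label{sys}
\begin{gathered}
\dot x=v,\quad \dot y=w,\quad \dot v=f(z,u),\quad dw=g(z,u)\,dt-d\nu,\quad u\in U,\\
y\le0,\quad d\nu\ge0,\quad y\,d\nu=0,\quad y(t)=0\ \Longrightarrow\ w(t+)=0.
\end{gathered}
\end{equation}
Here $z=(x,y,v,w)\in\R^n\times\R\times\R^n\times\R$, and the measure $\nu$ is the reaction of the wall $y=0$. This formulation goes back to Moreau, Schatzman and Monteiro Marques; see \cite{MM}. Shocks may accumulate, and the Cauchy problem may have several solutions even for a $C^\infty$ force \cite{Ballard}.

Maximum principles for first order sweeping processes are well developed; see, e.g., \cite{sweep,BRB}. For systems with shocks the usual tool is the hybrid maximum principle \cite{DK,Hu}, which concerns trajectories with finitely many transitions. Clark, Oprea and Shaw \cite{COS} adapted it to resets that lower the dimension, as inelastic shocks do. It can fail when shocks accumulate \cite{CO}.

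The work closest to ours is that of de Pinho, Ferreira and Smirnov \cite{PFS}. They introduced \emph{backlash solutions}, which are limits of solutions of a penalized system. Their main result \cite[Theorem 2]{PFS} assumes an identity for the multipliers of the penalized time-optimal problems. It asserts that some time-optimal backlash solution satisfies a maximum principle in which the costates $q,p,r$ of $x,v,w$ are absolutely continuous. This assertion cannot be kept: in Section \ref{ex1} we show that it is false for the first example of \cite{PFS}, because $r$ has to jump.

Our main result, Theorem \ref{main}, corrects that theorem and extends it in the following ways.
\begin{itemize}
\item The assumption on the penalized problems is removed. Accumulating shocks, grazing, and contact with zero reaction are all allowed.
\item The conditions hold for every minimizer, both among backlash solutions and among all solutions of \eqref{sys}.
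\item They include sign and complementarity conditions for $r$ on the wall.
\item They show that $q$ and $p$ are locally absolutely continuous outside an explicit closed set of \emph{critical times}.
\end{itemize}
At critical times the adjoint system contains measures, which cannot be omitted (Section \ref{ex2}). As in problems with state constraints, these measures can make the conditions degenerate. In particular, the theorem may give no information if $g(z(t),\cdot)$ vanishes identically on $U$ at some contact time, unless this time is a transversal release from the wall. Theorem \ref{nontriv} gives pointwise hypotheses under which the costate is nonzero. They cover both examples of \cite{PFS}. It also gives stronger hypotheses under which the costate is nonzero at the final time.

We do not pass to the limit in penalized adjoint equations. Instead we keep the contact set fixed up to a change of time, which makes the shock law a convex constraint. We then use approximate separation and the biting lemma. This technique is due to Dubovitskii and Milyutin, who developed it for nonregular mixed constraints; see Dmitruk and Osmolovskii \cite{DO}. Our critical times are analogous to their phase points. To treat backlash solutions, we show that the comparison processes can be chosen in that class (Theorem \ref{ident}). This step follows the known principle that an infimum gap forces abnormality; see, e.g., \cite{MRV}.

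\medskip
Throughout, $U\subset\R^m$ is nonempty, compact and convex. The functions $f,g$ are $C^1$, affine in $u$, and satisfy $|f|+|g|\le C(1+|z|)$ for $u\in U$. The initial state $z_0$ has $y_0<0$. We put
$$
F=(v,w,f,g),\qquad G^+(z)=\max_{u\in U}g(z,u),\qquad G^-(z)=\min_{u\in U}g(z,u).
$$
We write $a_\pm=\max\{\pm a,0\}$, $\chi_E$ for the characteristic function of $E$, and $N_S$ for the normal cone to a convex set $S$. Functions of bounded variation are right-continuous. The letters $c,C$ denote positive constants that may change from line to line. Subsequences are not relabelled.

\section{Definition of solution}

A \emph{process} on $[0,T]$ is a pair $(z,u)$ satisfying \eqref{sys} and $z(0)=z_0$, with $u$ measurable, $x,y,v$ Lipschitz and $w$ of bounded variation. Note that $z(t)$ is determined by $z(t-)$.

The \emph{contact set} is $Z=\{t:y(t)=0\}$, and the components of $[0,T]\setminus Z$ are the \emph{flights}. Let a flight have ends $a<b$. We call $a$ a \emph{take-off time} if $a\in Z$, and $b$ a \emph{landing time} if $b\in Z$. The flight is \emph{inner} if both ends are in $Z$. We use three elementary facts.
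\begin{enumerate}
\item[(F1)] On a flight with take-off time $a$ we have $y(t)=\int_a^t(t-s)g\,ds$ and $|y|+|w|\le C(t-a)$. On an inner flight, $g$ therefore takes each sign on a set of positive measure.
\item[(F2)] $g\ge0$ a.e.\ on $Z$. Indeed $w=0$ on $Z$, so $0=\dot w\le g$ a.e.\ on $Z$.
\item[(F3)] Conversely, let $Z$ be closed and $y\le 0$, with $y=w=0$ on $Z$ and $g\ge0$ a.e.\ on $Z$. On each component of the complement let $\dot y=w$ and $\dot w=g$, with $y(a+)=w(a+)=0$ if $a\in Z$ and $y(b-)=0$ if $b\in Z$. Then $(y,w)$ satisfies its part of \eqref{sys} with $d\nu=g\chi_Z\,dt+\sum_{b\in Z}w(b-)\delta_b$.
\end{enumerate}

The penalized system of \cite{PFS} is
\begin{equation}\label{pen}
\dot x=v,\quad\dot y=w,\quad\dot v=f(z,u),\quad\dot w=g(z,u)-\gamma y_+w_+,\quad z(0)=z_0.
\end{equation}
The next lemma is essentially \cite[Theorem 1]{PFS}. We include a short proof.

\begin{lemma}\label{comp}
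Let $(z_j,u_j)$ solve \eqref{pen} on $[0,T]$ with $\gamma=\gamma_j\to\infty$. Then a subsequence converges to a process $(z,u)$ in the following sense: $u_j\to u$ weakly* in $L_\infty$, $(x_j,y_j,v_j)\to(x,y,v)$ uniformly, and $w_j\to w$ in $L_1$ with uniformly bounded variation.
\end{lemma}

\begin{proof}
Extend the controls to $[0,T+1]$ and put $N_j=\gamma_j(y_j)_+(w_j)_+$. Since $N_jw_j\ge0$, the Gronwall inequality bounds $z_j$. Hence $\int N_j\,dt$ and the variation of $w_j$ are bounded. This gives a convergent subsequence, with $N_j\,dt\to d\nu$ weakly*. The differential equations pass to the limit because they are affine in $u$.

From $N_j\ge\frac{\gamma_j}2\frac d{dt}(y_j)_+^2$ we get $(y_j)_+^2\le C/\gamma_j$, so $y\le0$. Since $N_j=0$ where $y_j<0$, we have $y\,d\nu=0$. Since $N_j=0$ where $w_j<0$, the functions $(w_j)_-$ are uniformly Lipschitz, so $w_-$ is continuous. If $y(t)=0$, then $w(t-)\ge0\ge w(t+)$, and therefore $w(t+)=0$.
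\end{proof}

\begin{definition}[\cite{PFS}]
Fix an unbounded set $\Gamma\subset(0,\infty)$. A \emph{backlash process} is a limit as in Lemma \ref{comp} with $\gamma_j\in\Gamma$.
\end{definition}

Our results hold for every choice of $\Gamma$. By a diagonal argument, the backlash processes on $[0,T]$ form a compact set for $L_1$ convergence of $z$ and weak* convergence of $u$.

\subsection*{Which processes are backlash processes}

Call $t_0<T$ a \emph{uniqueness time} of $(z,u)$ if every solution of \eqref{sys} that starts from $z(t_0)$ at time $t_0$ with control $u$ agrees with $z$ on some right neighborhood of $t_0$.

\begin{lemma}\label{uniq}
Each of the following makes $t_0$ a uniqueness time:
\begin{enumerate}
\item[(i)] $y(t_0)<0$;
\item[(ii)] $y(t_0)=0$ and $y(t)\le-c(t-t_0)^2$ on a right neighborhood of $t_0$;
\item[(iii)] $y(t_0)=0$ and $g(z,u)\ge c$ a.e.\ on a right neighborhood of $t_0$.
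\end{enumerate}
\end{lemma}

\begin{proof}
Case (i) is clear. Let $\tilde z$ be another solution. By right continuity, $|g(\tilde z,u)-g(z,u)|\le c/2$ just after $t_0$. In case (ii) this gives $\tilde y\le y+c(t-t_0)^2/4<0$, so both solutions satisfy $\dot z=F(z,u)$. In case (iii) neither solution can take off, by (F1). So $y=w=0$ for both, and their components $(x,v)$ solve the same differential equation.
\end{proof}

\begin{theorem}\label{ident}
Let $(z,u)$ be a process. Suppose that every contact time $t<T$ is a uniqueness time or satisfies $G^-(z(t))<0<G^+(z(t))$. Then $(z,u)$ is a backlash process. In particular, if $G^+G^-\ne0$ on $\{y=w=0\}$, then every process is a backlash process.
\end{theorem}

\begin{proof}
By compactness there is a largest $t_*$ such that some backlash process agrees with $(z,u)$ on $[0,t_*)$. Suppose that $t_*<T$. In its approximating sequence, replace the controls on $[t_*,T]$ by a fixed control $\tilde u$. Lemma \ref{comp} gives a backlash process that agrees with $(z,u)$ on $[0,t_*)$ and continues from $z(t_*)$ with control $\tilde u$. Taking $\tilde u=u$, we see that $t_*$ is not a uniqueness time.

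Hence $t_*\in Z$, and there are $u^\pm\in U$ and $c_0>0$ with $\pm g(\cdot,u^\pm)\ge c_0$ on a ball $O$ centered at $z(t_*)$. Let $J=[t_*,t_*+\tau]$, and consider the flights of $z|_J$. Given a small $\theta>0$, keep finitely many of them, with union $P$, so that the union $Q$ of the others has measure at most $\theta^2$. Put
$$
y^\theta=(1-\theta)y-\theta^2(t-a)^2(b-t)^2
$$
on each kept flight with ends $a,b$, and $y^\theta=0$ elsewhere in $J$. Let $w^\theta$ be its right derivative. Define $(x^\theta,v^\theta)$, starting from $(x,v)(t_*)$, by the feedback
$$
u^\theta=\begin{cases}
u^+&\text{on }Q,\\
(1-\theta)u+\theta u^+&\text{on }Z\cap J,\\
(1-\theta)u+\theta\big(su^++(1-s)u^-\big)&\text{on }P.
\end{cases}
$$
Here $s\in[0,1]$ minimizes $|g(z^\theta,u^\theta)-\ddot y^\theta|$. In $O$ this feedback is measurable in $t$ and Lipschitz in $(x^\theta,v^\theta)$. By (F1), $z^\theta$ stays in $O$ if $\tau$ is small, independently of $\theta$.

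The Gronwall inequality gives $|z^\theta-z|\le C(\theta\tau+\theta^2)$ on $J\setminus Q$, with $C$ independent of $\theta$ and $\tau$. We can therefore fix $\tau$ so that, for all small $\theta$,
$$
|g(z^\theta,u)-g(z,u)|\le c_0\theta/2\quad\text{on }J\setminus Q.
$$
By (F2), $g(z^\theta,u^\theta)\ge c_0\theta/2$ a.e.\ on $J\setminus P$. On $P$ we have $|(1-\theta)g(z^\theta,u)-\ddot y^\theta|\le c_0\theta$, so the feedback achieves $g(z^\theta,u^\theta)=\ddot y^\theta$. By (F3), $(z^\theta,u^\theta)$ solves \eqref{sys} on $J$.

By Lemma \ref{uniq}, every time in $[t_*,t_*+\tau)$ is a uniqueness time of this solution. So it is the only solution on $J$ that starts from $z(t_*)$ with the open-loop control $u^\theta(t)$. Taking $\tilde u=u^\theta$ on $J$, we get a backlash process equal to $(z,u)$ on $[0,t_*)$ and to $(z^\theta,u^\theta)$ on $J$. Letting $\theta\to0$ contradicts the maximality of $t_*$.

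For the last assertion, Lemma \ref{uniq}(ii) applies where $G^+<0$, and Lemma \ref{uniq}(iii) applies where $G^->0$.
\end{proof}

\section{Auxiliary problem}

Let the target $S\subset\{y<0\}$ be closed and convex.

\begin{definition}
A process $(\bar z,\bar u)$ on $[0,T]$, $T>0$, is \emph{optimal} if $\bar z(T)\in S$ and no backlash process reaches $S$ before time $T$.
\end{definition}

This includes the time minimizers among backlash processes and those among all processes. Fix an optimal process. From now on $Z$ and the flights are those of $\bar z$, and a bar denotes evaluation at $(\bar z,\bar u)$. Note that $Z\subset(0,T)$.

We consider tuples $\xi=(u,\alpha,k,z_1,\Delta)$, where $u,\alpha,k\in L_\infty(0,T)$, the function $\alpha$ is constant on each flight, $z_1\in\R^{2n+2}$ and $\Delta\in\R$. Define
$$
\omega(t)=\begin{cases}
0&\text{on }Z,\\
\alpha w_0+\int_0^tk\,ds&\text{on the first flight},\\
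\int_a^tk\,ds&\text{on a flight with take-off time }a.
\end{cases}
$$
Put $y(t)=y_0+\int_0^t\omega\,ds$; this is an affine function of $\xi$. Let $\Omega$ be the set of $\xi$ such that
\begin{gather*}
u(t)\in U,\quad|\alpha-1|\le\tfrac12,\quad|k-\bar g|\le1+\|\bar g\|_\infty,\\
z_1\in S,\quad|z_1-\bar z(T)|\le1,\quad0\le\Delta\le1,\\
y\le0\text{ on }[0,T],\quad y=0\text{ on }Z,\quad k\ge0\text{ a.e.\ on }Z.
\end{gather*}
It is convex and weakly* compact, and it contains $\bar\xi=(\bar u,1,\bar g,\bar z(T),0)$.

For $\xi$ near $\bar\xi$, put $w=\omega/\alpha$ and solve $\dot x=\alpha v$, $\dot v=\alpha f(z,u)$ from $(x_0,v_0)$. The map
$$
\Phi(\xi)=\Big(\int_0^T\alpha\,dt+\Delta-T,\ \ z(T)-z_1,\ \ \alpha^2g(z,u)-k\Big)\in\R\times\R^{2n+2}\times L_\infty
$$
is $C^1$ near $\bar\xi$, and $\Phi(\bar\xi)=0$. Suppose that $\xi\in\Omega$ and $\Phi(\xi)=0$. Then by (F3), in the new time $\int_0^t\alpha\,ds$, the pair $(z,u)$ is a process that reaches $S$ at time $T-\Delta$.

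We use Robinson's stability theorem \cite{Rob} in the following form. Let $\Psi(\xi,\theta)$, $\theta\in\R$, be a map between Banach spaces that is $C^1$ near $(\bar\xi,0)$, with $\Psi(\bar\xi,0)=0$. Let $\Omega\ni\bar\xi$ be closed and convex, and let $0$ be an interior point of $\partial_\xi\Psi(\bar\xi,0)(\Omega-\bar\xi)$. Then for small $\theta$ the equation $\Psi(\xi,\theta)=0$ has a solution in $\Omega$ that tends to $\bar\xi$ as $\theta\to0$.

Let $Z_\infty$ be the set of accumulation points of take-off times. On a flight with ends $a,b$ we write $\pi(t)=(t-a)^2(b-t)$.

\begin{lemma}\label{sep}
Suppose that $g(\bar z(t),\cdot)\not\equiv0$ on $U$ for every $t\in Z_\infty$. Then there are $\varepsilon_i\to0$ and $(\lambda_i,\zeta_i,r_i)\in\R\times\R^{2n+2}\times L_1$, with $|\lambda_i|+|\zeta_i|+\|r_i\|_1=1$, such that
\begin{equation}\label{approx}
\Lambda_i:=\big\langle(-\lambda_i,\zeta_i,r_i),\Phi'(\bar\xi)(\xi-\bar\xi)\big\rangle\le\varepsilon_i\quad\text{for all }\xi\in\Omega.
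\end{equation}
\end{lemma}

\begin{proof}
The operator $\Phi'(\bar\xi)$ is weakly* continuous on bounded sets, so $D=\Phi'(\bar\xi)(\Omega-\bar\xi)$ is convex and weakly* compact. If $0$ is not in its norm interior, there are points $d_i\notin D$ tending to $0$. Separating them from $D$ by weakly* continuous functionals gives \eqref{approx}.

Suppose then that $0$ is an interior point of $D$. Let $u^\circ$ be a point of the relative interior of $U$. Put $k^\circ=\bar g+1$ on $Z$ and $k^\circ=\bar g-\ddot\pi/(4(b-a))$ on each flight. Then $\xi^\circ=(u^\circ,1,k^\circ,\bar z(T),1)\in\Omega$. Apply Robinson's theorem to $\Phi((1-\theta)\xi+\theta\xi^\circ)$. For small $\theta>0$ we get zeros of $\Phi$ in $(1-\theta)\Omega+\theta\xi^\circ$ that tend to $\bar\xi$. For such a zero, $\Delta\ge\theta$, the control takes values in $U_\theta=(1-\theta)U+\theta u^\circ$, and
$$
k\ge\theta\ \text{ a.e.\ on }Z,\qquad y\le\theta\bar y-\frac{\theta\pi}{4(b-a)}\ \text{ on each flight}.
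$$
So the resulting process has contact set $Z$, up to the change of time. By Lemma \ref{uniq}, all contact times outside $Z_\infty$ are uniqueness times.

Let $t\in Z_\infty$. Applying (F1) to short flights near $t$ gives $G^-(\bar z(t))\le0\le G^+(\bar z(t))$. Hence $G^-(\bar z(t))<G^+(\bar z(t))$ by hypothesis. Since $Z_\infty$ is compact and $\bar z|_Z$ is continuous, also $G^-(z(t))<G^+(z(t))$ on $Z_\infty$ for small $\theta$. The values of the affine function $g(z(t),\cdot)$ on $U_\theta$ thus lie strictly between these two numbers. By (F1) for the new process, one of these values is $\ge0$ and one is $\le0$. Therefore $G^-(z(t))<0<G^+(z(t))$.

By Theorem \ref{ident}, the new process is a backlash process. It reaches $S$ at time $T-\Delta<T$, a contradiction.
\end{proof}

\section{Critical times}

We now describe the times at which the functions $r_i$ may concentrate. We first set aside the ordinary way of leaving the wall when the control does not enter $g$.

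Call a contact time $a<T$ of a process a \emph{transversal release} if $w(a-)=0$, the function $g$ does not depend on $u$ near $z(a)$, and
$$
g(z(a))=0,\qquad\langle\nabla g(z(a)),F(z(a),u)\rangle<0\quad\text{for all }u\in U.
$$

\begin{lemma}\label{rel}
A transversal release $a$ is a uniqueness time. For some $\tau>0$ we have $y=0$, $g>0$ on $[a-\tau,a)$, and $y<0$, $g<0$ on $(a,a+\tau]$.
\end{lemma}

\begin{proof}
Since $z$ is continuous at $a$ and $F(z(a),u)=(v,0,f,0)$, the Lipschitz function $g_0(t)=g(x(t),0,v(t),0)$ satisfies $\dot g_0\le-c$ near $a$. There is no take-off just before $a$, because $g_0>0$ there. No flight lands at $a$ either: along it $g(z)$ would decrease to $0$, giving $y(t)=\int_t^a(s-t)g\,ds>0$. This proves the claim on $[a-\tau,a)$.

For any solution starting from $z(a)$, the Gronwall inequality on each flight gives $|y|+|w|\le C(t-a)^2$. Hence $g=g_0+O((t-a)^2)<0$ just after $a$. So $y<0$ there, and the solution satisfies $\dot z=F(z,u)$.
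\end{proof}

\begin{definition}
Among the contact times of $\bar z$ that are not transversal releases, let
\begin{align*}
K^+&=\{t:\ t\text{ is not isolated in }Z,\ G^+(\bar z(t))=0\},\\
K^-&=\{t:\ t\text{ is a take-off time or }t\in Z_\infty,\ G^-(\bar z(t))=0\}.
\end{align*}
The points of $K=K^+\cup K^-$ are the \emph{critical times}.
\end{definition}

By Lemma \ref{rel}, both sets are closed. If $G^+G^-\ne0$ on $\{y=w=0\}$, then $K=\emptyset$. If the control acts on the normal coordinate, that is, $G^-<G^+$ on $\{y=w=0\}$, then $K^+\cap K^-=\emptyset$.

\section{Necessary conditions}

For $\psi=(q,\sigma,p,r)$ put
$$
H(z,\psi,u)=\langle q,v\rangle+\sigma w+\langle p,f(z,u)\rangle+rg(z,u).
$$
The values of $\sigma$ on $Z$ play no role, since $\bar w=0$ there, and we set them equal to $0$.

\begin{theorem}\label{main}
Let $(\bar z,\bar u)$ be any optimal process on $[0,T]$. Then there exist
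\begin{itemize}
\item a number $\lambda\ge0$,
\item a function $\psi=(q,\sigma,p,r)$, Lipschitz on each flight, with $q,p\in BV([0,T],\R^n)$ and $r\in L_1(0,T)$,
\item finite measures $\rho^\pm\ge0$ supported on $K^\pm$, and Borel functions $u^\pm$ with values in $U$ such that $g(\bar z,u^\pm)=0$ $\rho^\pm$-a.e.,
\end{itemize}
with the following properties.
\begin{enumerate}
\item[(a)] On $[0,T]$,
$$
d(q,p)=-\nabla_{(x,v)}H(\bar z,\psi,\bar u)\,dt-\nabla_{(x,v)}g(\bar z,u^+)\,d\rho^++\nabla_{(x,v)}g(\bar z,u^-)\,d\rho^-.
$$
\item[(b)] On each flight, $\dot\sigma=-\partial_yH(\bar z,\psi,\bar u)$ and $\dot r=-\partial_wH(\bar z,\psi,\bar u)$.
\item[(c)] $\max_{u\in U}H(\bar z,\psi,u)=H(\bar z,\psi,\bar u)=\lambda$ a.e.\ on $[0,T]$.
\item[(d)] $r\ge0$ and $r\bar g=0$ a.e.\ on $Z$. At every landing time $b$,
$$
r(b-)\ge0,\qquad r(b-)\bar w(b-)=0.
$$
\item[(e)] $-\psi(T)\in N_S(\bar z(T))$.
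\item[(f)] $|\psi(T)|+\|r\|_1+\rho^+(K^+)+\rho^-(K^-)>0$.
\end{enumerate}
\end{theorem}

At an isolated shock, (d) says that $r(b-)=0$. This is the consistency condition of \cite{COS}.

\begin{proof}
If $t\in K^+\cap K^-$, then $\lambda=0$, $\psi=0$, $\rho^+=\rho^-=\delta_t$ and $u^+=u^-$ satisfy all the conditions. This is the degenerate case mentioned in the introduction.

Assume from now on that $K^+\cap K^-=\emptyset$. Then the hypothesis of Lemma \ref{sep} holds. In Steps 1--5 we suppose that there are no transversal releases; they are treated in Step 6. We write $G^\pm$ for $G^\pm(\bar z(t))$.

\medskip\noindent\emph{Step 1. The approximate multipliers.}
Take the multipliers of Lemma \ref{sep}, and write $\zeta_i=(\zeta_i^x,\zeta_i^y,\zeta_i^v,\zeta_i^w)$. Let
$$
\dot q_i=-(\nabla_x\bar f)^*p_i-\nabla_x\bar g\,r_i,\qquad
\dot p_i=-q_i-(\nabla_v\bar f)^*p_i-\nabla_v\bar g\,r_i,
$$
with $(q_i,p_i)(T)=(\zeta_i^x,\zeta_i^v)$. These functions are bounded in $BV$. Put
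\begin{gather*}
A_i=\langle p_i,\partial_y\bar f\rangle+r_i\partial_y\bar g,\qquad
B_i=\langle p_i,\partial_w\bar f\rangle+r_i\partial_w\bar g,\\
\varphi_i=(\nabla_u\bar f)^*p_i+r_i\nabla_u\bar g.
\end{gather*}
These are bounded in $L_1$.

Let $\xi-\bar\xi=(\delta u,\beta,\delta k,\delta z_1,\Delta)$. The linearized state satisfies $\delta y=y-\bar y$ and
$$
\delta w=\delta\dot y-\beta\bar w,\qquad\delta\dot x=\delta v+\beta\bar v,\qquad
\delta\dot v=\nabla_z\bar f\,\delta z+\nabla_u\bar f\,\delta u+\beta\bar f.
$$
Integrating the derivative of $\langle q_i,\delta x\rangle+\langle p_i,\delta v\rangle$, we obtain
\begin{equation}\label{Lam}
\begin{split}
\Lambda_i={}&\int_0^T\beta\big(\langle q_i,\bar v\rangle+\langle p_i,\bar f\rangle+2r_i\bar g-\lambda_i\big)dt\\
&+\int_0^T\big(A_i\delta y+B_i\delta w-r_i\delta k+\langle\varphi_i,\delta u\rangle\big)dt\\
&+\zeta_i^y\delta y(T)+\zeta_i^w\delta w(T)-\langle\zeta_i,\delta z_1\rangle-\lambda_i\Delta.
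\end{split}
\end{equation}

We may assume that $\lambda_i\to\lambda$, $\zeta_i\to\zeta$, and that $(q_i,p_i)\to(q,p)\in BV$ boundedly a.e. Varying $\Delta$ and $z_1$ in \eqref{approx} gives $\lambda\ge0$ and $-\zeta\in N_S(\bar z(T))$.

By the biting lemma (see \cite[Lemma 2]{DO}), along a subsequence there are sets $E_i$, with measure tending to $0$, such that the functions $r_i^0=r_i(1-\chi_{E_i})$ are uniformly integrable. Write
$$
r_i=r_i^0+m_i^+-m_i^-,\qquad m_i^\pm=(r_i)_\pm\chi_{E_i}.
$$
We may assume that $r_i^0\to r$ weakly in $L_1$, and that $m_i^\pm dt\to d\rho^\pm$ and $\bar um_i^\pm dt\to u^\pm d\rho^\pm$ weakly*. The densities $u^\pm$ take values in $U$ by convexity.

Change the control on $E_i$ to a measurable maximizer of $r_ig(\bar z,\cdot)$. Since $p_i$ is bounded, \eqref{approx} gives
\begin{equation}\label{ctrl}
\int_0^T\big(m_i^+(G^+-\bar g)+m_i^-(\bar g-G^-)\big)dt\to0.
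\end{equation}
Next take $\delta k=1$ on $Z\cap\{r_i<0\}$ and $\delta k=-\bar g$ on $Z\cap\{r_i>0\}$. This gives
\begin{equation}\label{onZ}
\int_Z\big((r_i)_-+(r_i)_+\bar g\big)dt\to0.
\end{equation}
All terms in \eqref{ctrl} and \eqref{onZ} are nonnegative.

\medskip\noindent\emph{Step 2. A single flight.}
Let $I$ be a flight with ends $a,b$. Let $\eta\in W^{2,\infty}(I)$ satisfy $\eta(a)=\dot\eta(a)=0$, and also $\eta(b)=0$ if $b\in Z$. The variation $\delta k=\ddot\eta\chi_I$ gives $\delta y=\eta\chi_I$, and $\Lambda_i$ becomes
$$
\ell_i(\eta)=\int_I(A_i\eta+B_i\dot\eta-r_i\ddot\eta)\,dt+\big\{\zeta_i^y\eta(T)+\zeta_i^w\dot\eta(T)\big\}.
$$
The term in braces is present only for the last flight. After scaling, \eqref{approx} shows that
\begin{equation}\label{test}
\limsup\ell_i(\eta_i)\le0\quad\text{if }\sup_i\|\ddot\eta_i\|_\infty<\infty\text{ and }\bar y+\eta_i\le0.
\end{equation}

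Fix $\tau\in(0,b-a)$. We claim that
\begin{equation}\label{null}
\liminf\int_Ir_ih_i\,dt\ge0
\end{equation}
whenever $h_i\to0$ weakly* in $L_\infty(I)$ and $h_i\le0$ on $(a,a+\tau)$. Indeed, put
$$
\eta_i^0(t)=\int_a^t(t-s)h_i(s)\,ds-c_i(t-a)^2,
$$
with $c_i\in\R$ chosen so that $\eta_i^0(b)=0$. Then $c_i\to0$ and $\eta_i^0\to0$ in $C^1$. We have $\eta_i^0\le|c_i|(t-a)^2$ on $[a,a+\tau]$, and $\eta_i^0\le\|\dot\eta_i^0\|_\infty(b-t)$ on $[a+\tau,b]$. So there are $\theta_i\to0$ with $\eta_i:=\eta_i^0-\theta_i\pi\le0$. Since $\ell_i(\eta_i)=-\int_Ir_ih_i\,dt+o(1)$, the claim follows from \eqref{test}. On the first flight the sign condition on $h_i$ is unnecessary, because $\bar y\le-c$ on $[0,\tau]$.

Apply \eqref{null} to $-\chi_{E_i\cap\{r_i>0\}}$ and to $\chi_{E_i\cap\{r_i<0\}\cap(a+\tau,b)}$. We get
\begin{equation}\label{noconc}
\int_Im_i^+dt\to0,\qquad\int_{a+\tau}^bm_i^-dt\to0.
\end{equation}
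On the first flight this also holds with $\tau=0$.

Now let $a$ be a take-off time. Put $\eta=\kappa((t-a)/\tau)\bar y$, where $\kappa$ is smooth, $0\le\kappa\le1$, $\kappa=1$ near $0$, and $\kappa=0$ on $[1,\infty)$. By (F1), $|\ddot\eta|\le C$ and $|\eta|+|\dot\eta|\le C\tau$, with $C$ independent of $\tau$. Both $\eta$ and $-\eta$ are allowed in \eqref{test}, so $\limsup|\int_Ir_i\ddot\eta\,dt|\le C\tau$. Since $\ddot\eta=\bar g$ near $a$, relations \eqref{ctrl} and \eqref{noconc} give
$$
\int_Ir_i\ddot\eta\,dt=\int_a^{a+\tau}r\ddot\eta\,dt-G^-(\bar z(a))\int_Im_i^-dt+o(1).
$$
Let $i\to\infty$ and then $\tau\to0$. We find that $G^-(\bar z(a))\int_Im_i^-dt\to0$. Together with \eqref{noconc} and the right continuity of $\bar z$, this gives
\begin{equation}\label{one}
\int_Im_i^\pm\big(|G^\pm|+|\bar y|+|\bar w|\big)dt\to0\quad\text{for every flight }I.
\end{equation}

\medskip\noindent\emph{Step 3. Short flights and the supports of $\rho^\pm$.}
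Let $V_\tau$ be the union of the inner flights shorter than $\tau$. Its measure tends to $0$ with $\tau$. The variation $\delta k=-\bar g\chi_{V_\tau}$ replaces $\bar y$ by $0$ on $V_\tau$, so it is allowed. By (F1) it gives $\int_{V_\tau}r_i\bar g\,dt\le\varepsilon_i+C\tau$. Also by (F1), $G^+\ge-C\tau$ and $G^-\le C\tau$ on $V_\tau$. Using \eqref{ctrl}, we obtain
\begin{align*}
\limsup_i\int_{V_\tau}\big(m_i^+|G^+|+m_i^-|G^-|\big)dt
&\le C\tau+\limsup_i\int_{V_\tau}(m_i^+-m_i^-)\bar g\,dt\\
&\le C\tau+\int_{V_\tau}|r\bar g|\,dt.
\end{align*}
Only finitely many flights lie outside $V_\tau$, and \eqref{one} applies to them. On $Z$ we use \eqref{ctrl} and \eqref{onZ}. Letting $\tau\to0$, and using \eqref{ctrl} again for the term $|\bar g|$, we conclude that
\begin{equation}\label{all}
\int_0^Tm_i^\pm\big(|G^\pm|+|\bar g|+|\bar y|+|\bar w|\big)dt\to0.
\end{equation}

In integrals against $m_i^\pm$ we may therefore replace $\bar z$ by the continuous function $(\bar x,0,\bar v,0)$, which equals $\bar z$ on $Z$. It follows that $\rho^\pm$ is supported on $Z\cap\{G^\pm=0\}$, and that $g(\bar z,u^\pm)=0$ $\rho^\pm$-a.e. It also follows that $\nabla_{(x,v)}\bar g\,m_i^\pm dt\to\nabla_{(x,v)}g(\bar z,u^\pm)\,d\rho^\pm$. This proves (a), with $(q,p)(T)=(\zeta^x,\zeta^v)$.

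By \eqref{noconc}, $\rho^+$ vanishes near every isolated point of $Z$. By \eqref{onZ} and \eqref{noconc}, $\rho^-$ vanishes outside the closure of the set of take-off times. Thus $\rho^\pm$ is supported on $K^\pm$.

\medskip\noindent\emph{Step 4. Conditions (b)--(e).}
Define $A,B$ like $A_i,B_i$, with $p,r$ in place of $p_i,r_i$. Fix a flight $I$. For $\eta$ vanishing near $a$, \eqref{noconc} allows us to pass to the limit in $\ell_i(\eta)$; call the limit $\ell(\eta)$. If $\eta$ has compact support in $(a,b)$, its small multiples of either sign are allowed in \eqref{test}. Hence $A-\dot B-\ddot r=0$ in the sense of distributions. Put $\sigma=-\dot r-B$, so that $\dot\sigma=-A$. Since $A,B\in L_1$, the functions $\sigma,r$ are absolutely continuous on $I$, and then $\psi$ is Lipschitz on $I$. This is (b).

Integration by parts now gives, for all $\eta\in W^{2,\infty}(I)$,
\begin{equation}\label{parts}
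\int_I(A\eta+B\dot\eta-r\ddot\eta)\,dt=-\big[\sigma\eta+r\dot\eta\big]_{a+}^{b-}.
\end{equation}
On the last flight, $\eta(T)$ and $\dot\eta(T)$ may take any small values. Hence $(\sigma,r)(T)=(\zeta^y,\zeta^w)$, so $\psi(T)=\zeta$ and (e) holds.

Let $b$ be a landing time, and let $\kappa$ be a cutoff equal to $1$ near $b$ and to $0$ near $a$. The inequality $\ell(\eta)\le0$ for $\eta=(t-b)\kappa$ gives $r(b-)\ge0$. For $\eta=\pm\kappa\bar y$ it gives $r(b-)\bar w(b-)=0$. The rest of (d) follows from \eqref{onZ}.

For any control $u$, take $\delta u=(u-\bar u)(1-\chi_{E_i})$. In the limit,
$$
\int_0^T\big(H(\bar z,\psi,u)-H(\bar z,\psi,\bar u)\big)dt\le0.
$$
This gives the first equality in (c). Varying $\beta$ on $Z$ and using \eqref{onZ} gives the second equality a.e.\ on $Z$.

On a flight $I$, the pair $(\bar z,\psi)$ is an ordinary extremal of an autonomous system, so $H(\bar z,\psi,\bar u)$ is a.e.\ constant there. To find the constant, let $\beta$ be a small constant of either sign on $I$, and zero elsewhere. If $I$ is not the first flight, take $\delta k=0$, so that $\delta y=0$. On the first flight take $\delta k=\ddot\eta$ with $\eta=\beta w_0t\kappa(t)$, where $\kappa$ is a cutoff equal to $1$ near $0$ and to $0$ near $b$; then $\delta y=\eta$. Pass to the limit in \eqref{Lam}, using \eqref{noconc}, \eqref{all}, \eqref{parts} and (d). In every case we get
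$$
\int_I\big(\langle q,\bar v\rangle+\langle p,\bar f\rangle+2r\bar g-\lambda-B\bar w\big)dt=\big[r\bar w\big]_{a+}^{b-}.
$$
The right side equals $\int_I(r\bar g-\sigma\bar w-B\bar w)\,dt$. Hence $\int_I(H-\lambda)\,dt=0$, and (c) is proved.

\medskip\noindent\emph{Step 5. Nontriviality.}
Suppose that (f) fails. Then $\zeta=0$, $r=0$ and $\|m_i^\pm\|_1\to0$. Also $\lambda=0$ by (c). From \eqref{onZ} and weak convergence we get $\int_Z|r_i^0|\,dt\to0$.

We may assume that $\operatorname{sign}r_i^0\to h$ weakly*. On any flight, apply \eqref{null} to $(h-\operatorname{sign}r_i^0)\chi_{(a+\tau,b)}$. This gives $\int_{a+\tau}^b|r_i^0|\,dt\to0$. Uniform integrability now yields $\|r_i^0\|_1\to0$. This contradicts the normalization in Lemma \ref{sep}.

\medskip\noindent\emph{Step 6. Transversal releases.}
There are finitely many, since an accumulation point would lie in $K^+\cap K^-$. Around each release $a$ take a small window $[a-\tau,a+\tau]$ as in Lemma \ref{rel}, the windows being disjoint. In the definition of $\Omega$, drop the condition $k\ge0$ on $[a-\tau,a]$ and the condition $y\le0$ on $(a,a+\tau)$. Add to $\Phi$ the component $g(x(a),0,v(a),0)$.

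For a zero of the new $\Phi$ that lies in $\Omega$ and is close to $\bar\xi$, the function $g(z)$ decreases strictly on the window and vanishes at $a$. Hence $k>0$ on $[a-\tau,a)$ and $y<0$ on $(a,a+\tau]$, and $a$ is again a transversal release. So the dropped conditions hold automatically, and the contact times in the window are uniqueness times. Lemma \ref{sep} therefore remains true, with additional multipliers $\mu_{i,a}\in\R$ included in the normalization. We may assume that $\mu_{i,a}\to\mu_a$.

Give $(q_i,p_i)$ the jump $-\mu_{i,a}\nabla_{(x,v)}g(\bar z(a))$ at $a$. Then \eqref{Lam} is unchanged, and all the variations used above are still allowed. Moreover $\int_{a-\tau}^a|r_i|\,dt\le\varepsilon_i$, since $\delta k$ may have either sign there. On the flight starting at $a$, \eqref{null} holds without the sign condition, so \eqref{noconc} holds with $\tau=0$. Hence $\rho^\pm$ vanish near $a$. Steps 1--5 now give the theorem, with an extra jump $-\mu_a\nabla_{(x,v)}g(\bar z(a))$ in (a) and an extra term $\sum|\mu_a|$ in (f).

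It remains to show that $\mu_a=0$. Near $a$ the functions $\sigma,r$ are essentially bounded, while $\bar w$ and $\bar g$ tend to $0$ at $a$. By (c),
$$
\max_{u\in U}\big(\langle q(a\pm),\bar v(a)\rangle+\langle p(a\pm),f(\bar z(a),u)\rangle\big)=\lambda
$$
for both signs. The two maximized functions differ by $\mu_a\langle\nabla g(\bar z(a)),F(\bar z(a),u)\rangle$. If $\mu_a\ne0$, this has one strict sign on $U$, and the maxima cannot be equal.
\end{proof}

\section{Nontriviality and the case of a stable target set}

Call a landing time $b$ \emph{saturated} if $\bar w(b-)=0$ and the essential limit of $\bar g(t)$ as $t\uparrow b$ exists and equals $G^+(\bar z(b))$ or $G^-(\bar z(b))$.

Call the target $S$ \emph{stable} if for every $z\in S$ and every nonzero $\zeta\in N_S(z)$ there is $u\in U$ with $\langle\zeta,F(z,u)\rangle<0$. The small Lyapunov ellipsoids around an equilibrium considered in \cite[Section 6]{PFS} have this property.

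\begin{theorem}\label{nontriv}
All multipliers satisfying the conclusions of Theorem \ref{main} have the following properties.
\begin{enumerate}
\item[(i)] Outside $K$, the function $r$ is locally essentially bounded and $q,p$ are locally Lipschitz.
\item[(ii)] Suppose that $K^+\cap K^-=\emptyset$, and that $\nabla_{(x,v)}g(\bar z(t),u)\ne0$ whenever $t\in K$, $u\in U$ and $g(\bar z(t),u)=0$. Then $\psi\ne0$ on a set of positive measure.
\item[(iii)] If $K=\emptyset$ and no landing time is saturated, then $\psi(T)\ne0$. If in addition $S$ is stable, then $\lambda>0$, so $\psi\ne0$ a.e.\ and at every point of every flight.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We show that every $t_0\notin K$ has a neighborhood $W$ such that
\begin{equation}\label{bound}
\begin{gathered}
|r|\le C|p|\quad\text{a.e.\ on }Z\cap W,\\
\sup_I|r|\le C\sup_I|p|\quad\text{for each inner flight }I\subset W.
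\end{gathered}
\end{equation}
This proves (i), because an interval meets at most two flights that it does not contain.

If $t_0\notin Z$, or $t_0$ is isolated in $Z$, there is nothing to prove. At a transversal release, \eqref{bound} follows from (d) and Lemma \ref{rel}. In the remaining case $G^+(\bar z(t_0))\ne0$. By (F2), $G^+\ge c$ a.e.\ on $Z\cap W$ for small $W$. There, (c) and (d) give $0\le rG^+=r(G^+-\bar g)\le C|p|$.

If $t_0\notin Z_\infty$, a small $W$ contains no inner flight. If $t_0\in Z_\infty$, then also $G^-(\bar z(t_0))\ne0$. By (F1), $G^-\le-c$ and $G^+\ge c$ on the flights $I\subset W$. So (c) gives $c|r|\le r\bar g+C|p|$ on $I$. By \eqref{parts} with $\eta=\bar y$, and by (d),
$$
\int_Ir\bar g\,dt=\int_I(A\bar y+B\bar w)\,dt\le C(b-a)\int_I(|p|+|r|)\,dt.
$$
For small $W$ it follows that $\int_I|r|\,dt\le C\int_I|p|\,dt$. Since $\ddot r=A-\dot B$, the function $r$ differs on $I$ from an affine function by at most $C\int_I(|p|+|r|)\,dt$. The maximum modulus of an affine function on an interval is at most a universal multiple of its mean modulus. This proves \eqref{bound}.

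(ii) Suppose that $\psi=0$ a.e. By (a), $\nabla_{(x,v)}g(\bar z,u^+)\,d\rho^+=\nabla_{(x,v)}g(\bar z,u^-)\,d\rho^-$. The supports are disjoint and the gradients are nonzero, so $\rho^\pm=0$. This contradicts (f).

(iii) Suppose that $\psi(T)=0$. Then $\psi=0$ on the last flight, and $\lambda=0$. Let $t_0$ be the smallest time such that $q,p,r$ vanish a.e.\ on $[t_0,T]$. By (f), $t_0>0$. By uniqueness for the linear adjoint system on a flight, $t_0\in Z$.

Suppose that there are contact times $t_1<t_0$ arbitrarily close to $t_0$. By (a) and \eqref{bound}, the number $N=\max_{[t_1,t_0]}(|q|+|p|)$ satisfies $N\le C(t_0-t_1)N$. So $q,p,r$ vanish a.e.\ on some $[t_1,t_0]$, a contradiction.

Thus $t_0$ is a landing time, with $q(t_0)=p(t_0)=0$ and $(\sigma,r)(t_0-)\ne0$. If $\bar w(t_0-)>0$, then (d) gives $r(t_0-)=0$, and (c) gives $\sigma(t_0-)=0$. So $\bar w(t_0-)=0$. As $t\uparrow t_0$, either $r(t)\to r(t_0-)\ne0$ or $r(t)\sim\sigma(t_0-)(t_0-t)$. In both cases $r$ has a constant sign near $t_0$, and
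$$
|p(t)|\le C\int_t^{t_0}|r|\,ds=o(|r(t)|).
$$
By (c), $|r|\,|G^\pm-\bar g|\le C|p|$ a.e., where $\pm$ is the sign of $r$. Hence $t_0$ is saturated, a contradiction.

Finally, if $S$ is stable, then (c) and (e) give $\lambda=\max_u\langle\psi(T),F(\bar z(T),u)\rangle>0$.
\end{proof}

For the piston and cylinder of \cite[Example 2]{PFS}, $g$ is linear, $\partial_xg\ne0$ and $G^+-G^-=2$. So part (ii) applies to every optimal process of that system.

\section{Examples}

\subsection{The costate $r$ has to jump}\label{ex1}

Take the system of \cite[Example 1]{PFS}: there is no variable $x$, and $g=u\in[-1,1]$. The main assumption of \cite{PFS} is verified there for this system. By Theorem \ref{ident}, all its processes are backlash processes. Let
$$
(y_0,w_0)=(-\tfrac72,3),\qquad S=\{(-1,0)\}.
$$
Before the first contact, $w^2\ge9-2(y+\frac72)\ge2$. So every process that reaches $S$ hits the wall first. It does so no earlier than $t=1$, with equality only if $u=1$ on $(0,1)$. After its last contact it moves from $(0,0)$ to $(-1,0)$. This takes time at least $2$, with equality only for the usual bang-bang control. Hence the optimal process is unique, $T=3$, and $\bar u$ equals $1,-1,1$ on $(0,1)$, $(1,2)$, $(2,3)$ respectively.

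Theorem 2 of \cite{PFS} would give a continuous function $r$ on $[0,3]$, with $\dot r=-\sigma$ constant on $(1,3]$, $r\bar u=|r|$, and $(\sigma,r)(3)\ne0$. The sign changes of $\bar u$ force $r(1)=r(2)=0$. Then $r=\sigma=0$ on $(1,3]$, a contradiction. So that theorem is false as stated. Its proof treats an auxiliary function, denoted there by $\xi$, as absolutely continuous, but this function can jump when $w$ changes sign in the region $y>0$.

The conditions of Theorem \ref{main} hold with $\lambda=1$, $\rho^\pm=0$ and
$$
(\sigma,r)=\Big(\frac14,\frac{1-t}4\Big)\ \text{ on }[0,1),\qquad(\sigma,r)=(-1,\,t-2)\ \text{ on }(1,3].
$$
At the shock, $r$ jumps from $0$ to $-1$.

\subsection{The measures cannot be omitted}\label{ex2}

We construct a problem with $C^\infty$ data and $G^+-G^-=1$, and an optimal process for which all multipliers have $\rho^-\ne0$. The process has infinitely many flights that almost graze the wall. An increase of the normal force is profitable to first order, but any such increase causes a costly shock in one of these flights.

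\medskip\noindent\emph{The data.}
Let $n=3$, $U=[0,1]^2$, $x_0=v_0=0$, $(y_0,w_0)=(-\frac12,0)$, and
$$
\dot v_1=1,\qquad\dot v_2=\kappa(v_1)u_1,\qquad\dot v_3=M+y-3u_2,\qquad g=P(v_1)+v_2+u_2.
$$
Thus $v_1=t$. The function $\kappa\ge0$ is smooth and supported in $(0,1)$; its integral $\theta_1>0$ is chosen below.

Fix $1<a_1<b_1<a_2<\dots\to2$. Let $t_j$ be the midpoint and $l_j$ the half-length of $[a_j,b_j]$. Fix $Y\in C^\infty[-1,1]$ that vanishes to infinite order at $-1$ and satisfies
\begin{gather*}
Y'<0\text{ on }(-1,-\tfrac12),\qquad Y'>0\text{ on }(-\tfrac12,0),\qquad Y(s)=-s^2\text{ near }0,\\
Y<0\text{ on }(0,1),\qquad Y(1)=0,\qquad Y'(1)>0,\qquad Y''(1)>0.
\end{gather*}
Fix a smooth $Y_1\ge0$ with compact support in $(-1,1)$, nondecreasing on $[-1,0]$ and equal to $1$ on $[-\frac12,0]$. For $\epsilon_j>0$ and $d_j\in(0,1)$, put
$$
\bar y(t)=\epsilon_j(Y-d_jY_1)\Big(\frac{t-t_j}{l_j}\Big),\qquad P=\ddot{\bar y}\qquad\text{on }[a_j,b_j].
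$$
On $(b_j,a_{j+1})$, continue $P/\epsilon_j$ smoothly by a fixed positive function that vanishes to infinite order at $a_{j+1}$. Take it so large that, for all $d_j\in(0,1)$,
\begin{equation}\label{reset}
\int_{b_j}^{a_{j+1}}(a_{j+1}-t)P\,dt>2\max_{[a_j,b_j]}|P|.
\end{equation}
Elsewhere take $P$ smooth and bounded, with $P=1$ on $(-\infty,1]$, $P>0$ on $(1,a_1)$ and $P<0$ on $(2,\infty)$, vanishing to infinite order at $a_1$ and at $2$. Fix $\epsilon_j$ decreasing so fast that $P\in C^\infty(\R)$ for every choice of the $d_j$.

The control $\bar u=0$ gives a process on $[0,4]$ with flights $[0,1)$, $(a_j,b_j)$ and $(2,4]$. Take $M>\max|\bar y|$ and
$$
S=\{v_1\ge3,\ v_3\ge\bar v_3(4),\ y\le\bar y(4)/2\}.
$$

\medskip\noindent\emph{Optimality.}
Consider any process. Put $\theta=v_2(1)\in[0,\theta_1]$, $h=v_2+u_2\ge0$ and $e=y-\bar y$. Since $g\ge P$, induction and \eqref{reset} show that $y=w=0$ at every $a_j$, and hence at $t=2$. So on each flight of $\bar z$,
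$$
e(a)=\dot e(a)=0,\qquad d\dot e=h\,dt-d\nu.
$$
It follows that $\int_a^te\,ds\le2\int_a^th\,ds$ on each flight, while $e\le0$ on $Z$. For $u=0$ this argument also shows that $\bar z$ is the only solution. By Lemma \ref{comp} it is a backlash process.

Suppose that the process touches the wall at a time $t'\in[t_j-l_j/2,t_j]$. Put $h_j=\int_{a_j}^{b_j}h\,dt$. Then $|\bar y(t')|=e(t')\le h_j$, and $e(t)\le2h_j-\bar w(t')(t-t')$ on $[t',b_j]$. Therefore
\begin{equation}\label{loss}
\int_{a_j}^{b_j}e\,dt\le3h_j-|\bar y(t')|-\tfrac12l_j^2\bar w(t')\le3h_j-c_j(t_j-t').
\end{equation}
Here $c_j>0$ does not depend on $d_j$, because $|Y(s)|+Y'(s)\ge c|s|$ on $[-\frac12,0]$.

Choose $\theta_j\downarrow0$ so that, for $0<\theta\le\theta_j$, the time $t_\theta=t_j-12\theta/c_j$ satisfies
$$
t_\theta\ge t_j-l_j/4,\qquad\epsilon_j\big|Y\big((t_\theta-t_j)/l_j\big)\big|\le\theta l_j^2/64.
$$
This is possible because $Y(s)=-s^2$ near $0$. Then choose $d_j$ with $\epsilon_jd_j<\theta_{j+1}l_j^2/64$.

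Let $\theta\in(\theta_{j+1},\theta_j]$. At the last contact time in $[a_j,t_j-l_j/2]$ we have $e\ge0$ and $\dot e=-\bar w\ge0$. If there were no contact in $(t_j-l_j/2,t_\theta]$, we would get $e(t_\theta)\ge\theta l_j^2/32>|\bar y(t_\theta)|$, which contradicts $y\le0$. So \eqref{loss} applies, with $c_j(t_j-t')\ge12\theta$. Summing over the flights, we obtain for $t\in[3,4]$
$$
\int_0^te\,ds\le3\int_0^th\,ds-12\theta\le3\int_0^tu_2\,ds.
$$
This also holds when $\theta=0$. Hence $v_3(t)\le\bar v_3(t)$ on $[3,4]$. Since $\bar v_3$ increases strictly, no process reaches $S$ before $t=4$.

\medskip\noindent\emph{The multipliers.}
On $Z$ we have $G^+=P+1>0$, so $\rho^+=0$. Suppose that also $\rho^-=0$. By (e), the only component of $\psi(4)$ that can be nonzero is $p_3\ge0$. By (a), $q=0$, $p_3$ is constant, $p_1$ is continuous, and $p_2(t)=\int_t^4r\,ds$. Condition (c) includes
$$
p_1+p_3(M+\bar y)+\sigma\bar w+rP=\lambda\quad\text{a.e.}
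$$
By (d), $r=0$ a.e.\ on $Z$, and $r(b-)=0$ at every landing time $b$. Each landing has $\bar w(b-)>0$ and is followed by an interval of contact, so the last equation gives $\sigma(b-)=0$. Since $\ddot r=p_3$ on the flights, we get $r=p_3(b-t)^2/2$ on each of them.

If $p_3>0$, then $p_2>0$ on $(0,1)$, and (c) requires $\bar u_1=1$ where $\kappa>0$. This is false. So $p_3=0$, which contradicts (f). Hence $\rho^-\ne0$.

\end{document}
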